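# On the Nonconvergence of Adaptive Play in Coordination Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster and Young showed that fictitious play can cycle in coordination games. Their remedy is adaptive play: reply to a random sample of k of the last m plays, with k/m ≤ 1/2. We show that one half is the exact limit of any guarantee that is uniform over games. For k ≥ 2, the expected time to reach a convention is bounded over all generic coordination games if and only if m ≥ 2k − 1. Above two thirds, convergence itself fails: in one fixed game, whenever k ≥ 2 and k/m > 2/3, there is a state from which the players never coordinate. If 3k > 2m + 6, there is also a game, depending on k, in which the long-run probability of coordination tends to zero with the error rate. Whether every fixed game is eventually learned at ratios between one half and two thirds remains open.

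---

Foster and Young (1996) constructed coordination games in which fictitious play never settles down. They also observed that the difficulty disappears if the players forget the distant past and sample at most half of what they remember. Play then reaches a coordination equilibrium with probability one, and with rare errors it stays coordinated almost all of the time (see also Young, 1993, 1998).

It is tempting to think that any amount of sampling would do. The counterexamples with finite memory that Foster and Young mention use the whole record, and in 2 × 2 coordination games it is enough to omit a single observation (Holdahl and van den Nouweland, 2024). We shall see that this is false in general. We know of no earlier coordination game in which adaptive play fails with incomplete samples.

A finite two-person game is a *coordination game* if both players have n strategies, numbered so that every pair (i, i) is a strict equilibrium. The players *coordinate* when they play such a pair. Throughout, 2 ≤ k ≤ m and d = m − k. The *window* of period t is W_t = {t − m, …, t − 1}. Under *adaptive play*, each player independently draws k of the opponent's plays in W_t, uniformly and without replacement, and chooses a best reply to this sample. Every best reply has positive probability. The game is *generic* if each sample has only one best reply.

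The *state* consists of the last m pairs of plays. A *convention* is a state that repeats one pair (i, i) throughout. In the process with *error rate* δ > 0, each player independently ignores the sample with probability δ and picks a strategy uniformly at random. Let π(G, δ) be the stationary probability that the players coordinate in a given period of the game G. Unless errors are mentioned, δ = 0.

Section 2 shows that no uniform guarantee exists when m ≤ 2k − 2. Sections 3 and 4 give the two results on ratios above two thirds. Section 5 proves the uniform guarantee for m ≥ 2k − 1, and improves the ratio 1/2 slightly for games of a given size.

Each example is specified by one function U(x, y), the payoff to either player from using x against y. Every strategy y will have a unique best reply y\*, whose unique best reply is y in turn. Renumbering Column's strategies therefore gives a coordination game.

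The constructions use the quadratic scoring rule of Brier (1950). They also borrow three ideas from distributed computing: forwarding everything one has heard, the overlap of majorities, and synchronization by discarding extreme values (see Lynch, 1996).

## 2. The hearsay game.

Two correspondents are each paid for reporting accurately what the other has been saying. What they say thus consists of reports about reports. A correspondent gains from simply agreeing only if the other appears to say the same thing every time.

Fix a depth T ≥ 1 and a finite set A of at least 2m *atoms*. Put Σ_0 = A, and let Σ_{j+1} consist of the atoms together with all multisets of k elements of Σ_j. There are three kinds of strategies:

- *tokens*, M of them for each atom;
- *reports*, the elements z of Σ_T that are not atoms;
- a *partner* z\* for each report z.

The *label* of a token is its atom, and the label of a report is the report itself. Regard a report as a vector of multiplicities indexed by Σ_T, and write e(v) for the unit vector at v. If y is a token or report with label v, put

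U(z, y) = −‖z/k − e(v)‖²,

which lies in [−2, 0]. A report z earns 1 against z\* and 0 against other partners. A token earns 1 against itself, and z\* earns 1 against z. All other payoffs of tokens and partners are −3k. The coordination equilibria pair each token with itself and each report with its partner.

Consider a sample with no partners that does not consist of a single strategy. Against it, every token or partner earns at most k − 1 − 3k < −2k in total. The total of a report z is a constant minus k times the squared distance from z/k to the distribution of the sample's labels. Hence:

(1) If the labels of such a sample lie in Σ_{T−1}, the unique best reply is the multiset of these labels.

A small perturbation of the payoffs makes the game generic while preserving (1) and the strict equilibria. We call the result a *hearsay game*.

**Theorem 1.** *Let m ≤ 2k − 2.*

*(i) For every T there are a generic coordination game and a state from which the players cannot coordinate in the next T periods.*

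*(ii) For every δ ∈ (0, 1) and ε > 0 there is a generic coordination game G with π(G, δ) < ε.*

**Proof.** We begin with a counting fact that will be used again in Section 3.

**Lemma 1.** *Attach labels to some of one player's plays. Suppose that t < t′ and that W_t and W_{t′} contain the same multiset of κ labels. Then for every integer c with t − κ ≤ c ≤ t′ − m − 1, there are plays with equal labels in periods p ∈ W_t and p′ ∈ W_{t′} such that p ≤ c and p′ ≥ c + κ.*

**Proof.** Let I = {c + 1, …, c + κ − 1}. No period of W_t lies to the right of I, and no period of W_{t′} lies to its left. If the required pair does not exist, then for each label, either all its occurrences in W_t lie in I, or all its occurrences in W_{t′} do. Its multiplicity in the common multiset is thus at most its multiplicity in I. Summing over labels gives κ ≤ κ − 1, a contradiction. ∎

Suppose that the 2m plays in periods 1 − m, …, 0 are tokens with distinct atoms. Allow errors in periods 1, …, T, provided each is a token with a new atom. We claim that through period T, every play after period 0 that is not an error reports the labels of its sample, and two plays by the same player with the same label are at most d periods apart.

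Assume this up to period t − 1. All labels so far lie in Σ_{t−1}. Each occurs at most d + 1 ≤ k − 1 times in a player's record, so (1) applies in period t. Suppose the resulting report equals the same player's report in a period s ≤ t − d − 1. Apply Lemma 1 to the opponent's plays in W_s and W_t, with κ = k and c = s − k. It gives two equal labels at least k > d periods apart, contrary to the induction hypothesis. This proves the claim.

No partner is played in these periods, and no token is played twice. So the players do not coordinate, which proves (i).

For (ii), choose T so large that, with probability above 1 − ε/2, a stretch of T − 1 periods includes m consecutive periods in which both players err. Next choose |A|, and then M, so large that, with probability above 1 − ε/2, all errors in T periods are tokens with distinct atoms. When both events occur, the claim rules out coordination in the last of the T periods. This holds from any initial state, and hence under the stationary distribution. ∎

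## 3. The forecasters' game.

The correspondents eventually run out of new things to say. To keep the players apart forever, a finite game must let them discard old information. We arrange this by giving them a clock.

Each player sets a dial with 1000 positions and would like to be one step ahead of the other. Each also forecasts the other's dial, forecasts the other's forecast, and so on up to the hundredth order.

Let F_0 be the integers modulo 1000, with circular distance dist. For 1 ≤ i ≤ 100, let F_i be a finite set of probability vectors on F_{i−1}. Take F_i so fine that every probability vector is within ℓ¹-distance 1/10 of each element of F_i nearest to it in Euclidean distance. Put S = F_0 × ⋯ × F_100, and for s, y ∈ S let

u(s, y) = −dist(s_0, y_0 + 1) − Σ_{i=1}^{100} ‖s_i − e(y_{i−1})‖².

Thus −700 ≤ u ≤ 0. The total of u against a sample is maximized one component at a time. The position s_0 − 1 minimizes the total distance to the sampled positions, and s_i is an element of F_i nearest to the sample distribution of y_{i−1}.

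The *forecasters' game* has the strategies in S, with U = u among them, and a partner s\* for each s ∈ S. The strategy s earns 1 against s\* and 0 against other partners. The partner s\* earns 1 against s and −10,000 against everything else. Nothing in this definition depends on k or m.

**Theorem 2.** *Whenever 2 ≤ k ≤ m and k/m > 2/3, the forecasters' game has a state from which the players never coordinate, whatever samples they draw and however they break ties.*

**Proof.** With Section 4 in mind, we allow for isolated errors. Let r ∈ {0, 1} and assume k ≥ 2d + 6r + 1. For r = 0 this is the hypothesis of the theorem. Put

h = ⌈k/2⌉,  q = h − r,  b = d + 2r,  κ = ⌈0.9k⌉ − 2r,  g = 2κ − m − 1.

Since h ≥ d + 3r + 1, we have

(2) b < q,  m − 2q ≤ b,  m < 3q,  b < m/2.

Since m ≤ 1.5k − 3r − 0.5, we also have g ≥ 0.3k − r − 0.5 ≥ k/20. Therefore

(3) g > m/30,  2κ ≥ m + 2,  b + 2 ≤ κ ≤ m.

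A *history* lists both players' plays in all periods up to some date, extending infinitely into the past. At most r plays in any m consecutive periods are designated as errors, and these may be arbitrary. The other plays are called *proper*.

A play *follows the rule* if it belongs to S and maximizes the total of u against some sample from its window. An error in that sample may be either deleted or replaced by any element of S.

A history is *orderly* if every proper play follows the rule and has an integer *level*, congruent to its position modulo 1000, such that:

- **(O1)** If a proper play in period t has level ℓ + 1, then the opponent's proper plays in W_t include at least q of level ≥ ℓ and at least q of level ≤ ℓ.
- **(O2)** If one player makes proper plays in periods p and p′ > p + b, the later level is at least the earlier one.

By repeated use of (O1), each player has plays of arbitrarily low level. By (O2), only finitely many plays exceed any given level.

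**Lemma 2.** *Consider proper plays by one player in periods p and p′ of an orderly history.*

*(i) If p′ > p + 2m + b, the level at p′ exceeds the level at p.*

*(ii) If |p′ − p| < jm for a positive integer j, the levels differ by at most 4j + 2.*

**Proof.** Let ℓ be the level at p′. Two applications of (O1) give a play by the same player, of level at most ℓ − 2, in a period no earlier than p′ − 2m. Now (O2) gives (i).

Also by (O1), every proper play is preceded, at least q periods earlier, by a play of the opponent whose level is lower by at most one. After 4j + 2 such steps from p′, we reach a play by the original player with level at least ℓ − 4j − 2. By (2), its period is at most p′ − (4j + 2)q < p − b. So the level at p is at least ℓ − 4j − 2. Exchanging p and p′ completes (ii). ∎

The next lemma says that sampling cannot put the clock out of order.

**Lemma 3.** *Extend an orderly history by one period in which each play either follows the rule or is an error, respecting the bound on errors. The extended history is orderly.*

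**Proof.** Consider a new proper play s in period t′, and let ρ ≤ r be the number of errors in its sample. By Lemma 2, the levels of the proper plays in the sample span an interval of length at most 6. Their positions lie in the corresponding arc.

Take a point outside this arc, at distance Δ from its nearer end, and move it to that end. Its distance to each proper position falls by Δ if Δ ≤ 494, and by at least Δ − 6 otherwise. In either case the fall exceeds Δ/2. Its distance to the position of an error rises by at most Δ, and a sample with an error has at least two proper plays. Hence s_0 − 1 lies in the arc. Let ℓ be the corresponding integer in the interval, and give s the level ℓ + 1.

Suppose that a of the sampled proper plays have level ≥ ℓ. Moving from ℓ to ℓ − 1 changes the total distance by at most a − (k − ρ − a) + ρ. The change is nonnegative, so a ≥ k/2 − ρ, and hence a ≥ q. The other half of (O1) is symmetric.

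For (O2), suppose that the same player has a proper play in a period t < t′ with a higher level than the new one. Write that higher level as λ + 1. Call the opponent's proper plays before t′ *high* if their level is at least λ, and *low* otherwise. By (O1), W_t contains q high plays and W_{t′} contains q low plays.

Let x be the period of the first high play and y that of the last low play. By (O2) and (2), y ≤ x + b ≤ x + q − 1. The first q high plays lie in [x, t − 1], so y ≤ t − 1. The last q low plays lie in [t′ − m, y], so x ≥ t′ − m. All 2q plays therefore lie in [t′ − m, t − 1]. It follows that t′ − t ≤ m − 2q ≤ b, as required. ∎

The dial alone may stay at one position long enough to fill a sample. The forecasts prevent the whole strategy from doing so.

**Lemma 4.** *In an orderly history, a player uses each strategy fewer than 0.9k times in any m consecutive periods.*

**Proof.** Suppose that two proper plays by one player, in periods t < t′, have the same component s_i, where i ≥ 1. The two sample distributions of component i − 1 are within ℓ¹-distance 1/5, so their pointwise minimum has mass at least 0.9. In each sample, k times the distribution dominates the vector of counts of proper plays, with total excess at most r. The two count vectors thus have at least 0.9k − 2r in common, and so:

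(4) The opponent's proper plays in W_t and in W_{t′} contain the same multiset of κ values of component i − 1.

Call an integer c *i-bridged* for a player if that player has proper plays with equal ith components in periods p ≤ c and p′ ≥ c + κ, where p′ − p < (101 − i)m. By (4) and Lemma 1, for i ≥ 1:

(5) If c is i-bridged for one player, then c − κ, …, c − κ + g are all (i − 1)-bridged for the other.

Now suppose that one player makes identical proper plays in periods t and t′, with m − κ < t′ − t < m. By (4) with i = 100 and Lemma 1, the integer t − κ is 99-bridged for the opponent. Apply (5) ninety-nine times. Each application lengthens an interval of bridged integers by g, and 99g > 3m by (3). So for some player and some c_0, all of c_0, …, c_0 + 3m are 0-bridged.

The two plays forming any of these bridges have equal positions and are less than 101m periods apart. By Lemma 2 their levels differ by at most 406, and so are equal.

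Let ℓ be this player's highest level up to period c_0. One of the periods c_0 + 2m + b + 1 and c_0 + 2m + b + 2 has a proper play, and by Lemma 2 its level exceeds ℓ. So the first period x with level above ℓ satisfies c_0 < x ≤ c_0 + 3m. The player's proper plays up to x − 1 have level at most ℓ. Those from x − 1 + κ on have level above ℓ, by (O2) and (3). Hence x − 1 is not 0-bridged, a contradiction.

Within m consecutive periods, identical proper plays are therefore at most m − κ periods apart. Counting errors, a strategy occurs at most m − κ + 1 + r ≤ κ − 1 + r < 0.9k times. ∎

It remains to exhibit an orderly history. Let both players have level ⌊t/h⌋ in every period t ∈ ℤ, and let them always sample the last k plays. At least h of these plays have level ≥ ⌊t/h⌋ − 1, and at least h have level ≤ ⌊t/h⌋ − 1. Thus ⌊t/h⌋ − 1 is a median of the sampled levels. Since these lie in a short arc, the prescribed position is optimal. Define the forecasts of orders 1, 2, …, 100 in turn as nearest points. We call this the *steady history*. It satisfies (O1) and (O2).

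Take r = 0 and start from a state of the steady history. As long as the history is orderly, Lemma 4 shows that every partner has average payoff below 0.9 − 1000 < −700 against every available sample. So all best replies follow the rule, and by Lemma 3 the history stays orderly. No partner is ever played, and every coordination equilibrium involves a partner. This proves Theorem 2. ∎

## 4. The forecasters' game with errors.

With errors the initial state no longer matters, and one might expect the strict equilibria to prevail in the long run. We now modify the game so that one error can carry the players from coordination to the steady history, while at least two are needed to return.

**Theorem 3.** *If k ≤ m and 3k > 2m + 6, there is a coordination game G, depending only on k, such that π(G, δ) → 0 as δ → 0.*

**Proof.** The hypothesis says that k ≥ 2d + 7, so Lemmas 2–4 hold with r = 1.

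By Erdős (1963), for every N there is a finite tournament in which any set of at most N vertices is beaten by some single vertex. Take N = 2k + 2 and call the vertices *colors*. A *signal* is a triple (s, j, γ) with *message* s ∈ S, *rank* j ∈ {1, 2, 3, 4}, and color γ. An element of S is its own message. Signals and elements of S are called *plain*, and every plain strategy x has a partner x\*.

Put Λ = 2000k². Against a plain strategy y with message ȳ, a strategy s ∈ S earns u(s, ȳ), and a signal (s, j, γ) earns

- (k − 3/2)Λ^j if y is a signal of color γ and rank above j;
- −Λ^5 if y is a signal whose color beats γ;
- −Λ^j otherwise.

A plain strategy x earns η against x\* and 0 against other partners. Here η > 0 is so small that kη is less than 1 and less than every positive difference between sums of at most k values of u. The partner x\* earns K against x and −2kK otherwise, where K exceeds the absolute values of all payoffs of plain strategies. This is a coordination game, and its coordination equilibria pair each x with x\*.

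Call a sample *mixed* if it contains a plain strategy and does not consist of a single strategy. No partner is a best reply to a mixed sample.

A sample *triggers* the pair (j, γ) if it contains no signal whose color beats γ, and it contains either two signals of color γ and rank above j, or one such signal and a partner. Against a mixed sample, the total payoff of a signal (s, j, γ) lies in [Λ^j/2, k²Λ^j] if (j, γ) is triggered. Otherwise it is at most −Λ/2. The total payoff of an element of S lies in [−700k, 1]. Hence, for mixed samples:

(6) If nothing is triggered, every best reply lies in S and maximizes the total of u against the messages of the plain plays. If in addition there are no partners in the sample, every such maximizer is a best reply.

(7) If something is triggered, every best reply is a signal whose pair (j, γ) is triggered, with j as large as possible. The message is arbitrary if the sample contains no partner of a signal of color γ.

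**Lemma 5.** *From any state in which a partner has just been played, a state of the steady history can be reached with one error.*

**Proof.** Say Row plays a partner in period 0. From now on let both players sample the last k plays. Fix best replies for Column in period 1 and Row in period 2. Neither depends on Row's play in period 1.

Call a color *old* if it occurs, in a signal or in the partner of one, among these two plays or in periods 1 − k, …, 0. Choose γ beating all old colors. Let Row err in period 1 by playing a signal of rank 4 and color γ. A sample that contains a signal of color γ, and otherwise only old colors, can trigger no color but γ.

Using (6) and (7) in order of time, we can arrange the following, provided the samples are mixed.

- In periods 2, …, k, Column's sample contains Row's plays of periods 0 and 1. Column plays signals of rank 3 and color γ.
- In period 3, Row plays an element of S or a signal of color γ.
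- In periods 4, …, 2k − 1, Row's sample contains two of Column's signals of rank 3. Row plays signals of rank 2 and color γ.
- In periods k + 1, …, 2k − 1, Column's sample contains two of Row's signals of rank 2. Column plays signals of color γ.

Column's messages are arbitrary from period 2 on, and Row's from period 4 on. Let them agree with the steady history from period 6 on, and let each player's free messages up to period 6 be distinct.

All these samples are then mixed. Column's samples up to period k contain a partner and a signal. Row's sample in period 3 contains exactly one signal of color γ. Every other sample contains either two of the distinct early messages or k consecutive steady messages. The latter include two positions, because h < k.

From period 2k on, the samples consist of plain strategies with steady messages. By (6) or (7), each player can go on sending the steady message. A signal played as a best reply has lower rank than some signal in its sample, so signals eventually disappear. After m further periods the state belongs to the steady history. ∎

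Let Ω be the set of states that end some orderly history, with r = 1. A sample available in such a state has at most one play outside S, so it triggers nothing. It is mixed by Lemma 4. By (6) and Lemma 3, moves without error stay in Ω and use no partner.

Consider a recurrent class of the error-free process that is contained in Ω. Each of its states can be reached from itself by an error-free path of length at least m. So it ends an orderly history with no error in the last m periods. By Lemma 3, a path from this class with at most one error cannot leave Ω.

We now use the tree criterion of Young (1993, Theorem 4), in the manner of the radius arguments of Ellison (2000). The *resistance* from one recurrent class of the error-free process to another is the least number of errors on a path between them. Consider spanning trees on these classes, with all edges directed toward a root. The criterion says that the stationary distribution converges as δ → 0, and that its limit is supported on the roots of the trees of least total resistance.

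Suppose that a partner is played in such a root E. Then E is disjoint from Ω. By Lemma 5, the resistance from E to some recurrent class E′ ⊂ Ω is at most 1. Follow the tree from E′ to E, and let E″ be the tail of the first edge leaving Ω. That edge has resistance at least 2. Delete it and add the edge from E to E′. The result is a tree rooted at E″ with smaller total resistance, a contradiction.

The limiting distribution therefore gives no weight to states containing a partner, and π(G, δ) → 0. ∎

## 5. Smaller samples

We finish by showing that the range in Theorem 1 cannot be enlarged, and that no single game can defeat every ratio above one half. The proofs extend Young's device of drawing the same sample repeatedly.

**Theorem 4.** *(i) Let k ≥ 2 and m ≥ 2k − 1. There is a constant C, depending only on k and m, such that in every generic coordination game G the expected time to reach a convention from any state is at most C, and π(G, δ) ≥ 1 − Cδ for all δ ∈ (0, 1).*

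*(ii) In every n × n coordination game, adaptive play reaches a convention with probability one if k/m ≤ 1/2 + 1/(8n + 6).*

**Proof.** Say that a player *can play* i if i is a best reply to some available sample. Put L = max{k, 3k − m}.

**Lemma 6.** *Suppose that one player can play i in periods 0, …, L − 1, whatever the opponent does from period k on. Then a convention can be reached by period 2k + m.*

**Proof.** For k ≤ t ≤ 2k, the window W_t contains at least min{t, L, m, L + m − t} ≥ k of these plays. So the opponent can play i in periods k, …, 2k − 1. Each player then has at least k plays of i in W_{2k}. From then on both can play i, since doing so never lowers these counts. ∎

If m ≥ 2k, then L = k, and Row can use the same sample in periods 0, …, k − 1. So Lemma 6 applies.

Let m = 2k − 1. Row can play some i in periods 0, …, k − 1. Column can then play i in periods k, …, 2k − 1, and Row can play i in periods 2k, …, 3k − 1. For 2k ≤ t ≤ 3k, the window W_t contains Row's play of period 2k − 1, because k ≥ 2. It also contains at least k − 1 other plays in which Row chose i. Column can therefore draw a sample with the same content in these k + 1 = L periods, using only plays made before period 3k. Again Lemma 6 applies.

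In both cases a convention can be reached within 5m periods from any state. In a generic game this requires only that prescribed samples be drawn. The probability of that is bounded below in terms of k and m. So the probability of not being in a convention after j periods is at most Bθ^j, where B and θ < 1 depend only on k and m. This bounds the expected time.

With errors, a failure to coordinate implies that for some j ≥ 0 the last error occurred j periods ago, and the j periods since then did not end in a convention. The probability of this is at most 2δB Σ_j θ^j. This proves (i).

For (ii), it suffices to show that a convention can be reached from every state. The paths just constructed did not use genericity, so assume m ≤ 2k − 2, and put D = d + 1 < k. By holding one sample for D periods and then another, Column can play some j_1 in periods −D, …, −1 and some j_2 in periods 0, …, D − 1.

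For k − D ≤ x ≤ D, the sample with x copies of j_2 and k − x copies of j_1 is available to Row in periods x, …, x + d. There are 2m − 3k + 3 such values of x. The hypothesis of (ii) is equivalent to 2m − 3k ≥ 2n(2k − m).

Payoffs are affine in x, so each strategy is a best reply for an interval of values of x. Some strategy is therefore a best reply for at least 2(2k − m) consecutive values. Row can play it for 2(2k − m) + d = L consecutive periods. This run begins after period 0 and uses only Column's plays before period D < k, so Lemma 6 applies. ∎

Theorems 1 and 4 show that, for k ≥ 2, adaptive play learns generic coordination games uniformly if and only if m ≥ 2k − 1. For the weaker requirement that each game be learned eventually, we have fallen short of an exact answer. The largest ratio below which every coordination game is learned lies between 1/2 and 2/3. The obstacle to lowering the upper bound is Lemma 3, which needs half a sample to outnumber the omitted observations.

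The examples have two further limitations. They are very large, although Theorem 4(ii) shows that the size of any nonconvergent example must grow as the ratio approaches one half. And Theorem 3, unlike Theorems 1 and 2, uses the assumption that every tied best reply has positive probability.
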